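\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ve}{\varepsilon}

\title{Exact worst-case analysis of the stochastic gradient method\\ under state-dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constant-stepsize stochastic gradient method on $L$-smooth, $\mu$-strongly convex functions, $\mu\ge0$. The variance of the noise may grow with the function gap, the gradient norm, the distance to a minimizer, and an auxiliary variance-reduction sequence. For this noise model, Rubbens, Colla and Hendrickx bounded the worst case by a semidefinite program (SDP). They proved a tight formula in one case: additive noise, squared distance, and stepsize at most $2/(L+\mu)$.

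We extend that formula to the general model, including variance reduction. We also compute the exact worst-case expected function value of the last iterate when the variance grows with the function gap and the gradient norm. Both results hold on explicit stepsize ranges, which for many noise models consist of all positive stepsizes, and on these ranges we prove that the SDP is exact. Consequences include the exact stability threshold under expected smoothness, which quadratics do not detect, and the exact exponent of the last-iterate rate under weak growth.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be smooth and convex, with a minimizer $x_\star$ and minimum $f_\star$. With a constant stepsize $\alpha>0$, the stochastic gradient method computes
\begin{equation}\label{eq:SGD}\tag{SGD}
x_{k+1}=x_k-\alpha(g_k+\ve_k),\qquad g_k=\nabla f(x_k),
\end{equation}
where $\ve_k$ has zero mean given the past information $\A_k$. What is known about the variance of $\ve_k$ depends on how the gradient estimate is produced.

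\paragraph{Additive noise} The variance is at most a constant $\sigma^2$. This is the best understood case, but it excludes many sampled gradients, even for least squares.

\paragraph{State-dependent noise} Sampling a term of a convex finite sum gives a variance bound affine in $f(x_k)-f_\star$. This is known as expected smoothness or, without the constant term, as weak growth \cite{gower,vaswani}. Sampling a coordinate gives a bound proportional to $\|g_k\|^2$, known as strong growth \cite{schmidt}.

\paragraph{Variance reduction} In methods such as SAGA \cite{saga}, the variance also depends on a memory term $\sigma_k^2\ge0$, which obeys its own recursion.

\medskip
Building on \cite{ghr}, Rubbens, Colla and Hendrickx \cite{rch} cover these settings with the model
\begin{equation}\label{eq:noise}
\E[\|\ve_k\|^2|\A_k]\le v_1(x_k)+E_1\sigma_k^2,\qquad
\E[\sigma_{k+1}^2|\A_k]\le v_2(x_k)+(1-\rho)\sigma_k^2,
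\end{equation}
where $v_i(x)=A_i(f(x)-f_\star)+B_i\|\nabla f(x)\|^2+C_i\|x-x_\star\|^2+D_i$.

\medskip\noindent\textbf{Goal.} We seek explicit guarantees for \eqref{eq:SGD} under \eqref{eq:noise} that hold with equality on some instance, for every number $N$ of iterations.

\subsection{Related works}

\paragraph{Computer-aided analysis} Performance estimation \cite{dt,thg} expresses the worst case of a deterministic method as an SDP. For finite sums, it has been used to find Lyapunov functions \cite{cortild,tb}. The SDP of \cite{rch} applies to \eqref{eq:noise}, and its Gram matrix has order linear in $N$. It is a relaxation, and tightness guarantees are left there as future work. Hu and Ouyang \cite{hu} obtain an exact SDP, with $O(N^3)$ constraints, for variance bounds of the form $D_1+B_1\|g_k\|^2$. It characterizes the worst case as the value of a program and does not give a formula for it.

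\paragraph{Exact rates} Without noise, the exact function-value rate for constant stepsizes was conjectured in \cite{dt,thg} and proved by Kim \cite{kim}; see \cite{rotaru} for the gradient norm. With additive noise, $\mu>0$ and $\alpha\le2/(L+\mu)$, Theorem~1 of \cite{rch} gives the tight bound
\begin{equation}\label{eq:rch}
\E\|x_N-x_\star\|^2\le\phi^{2N}\|x_0-x_\star\|^2+\alpha^2\sigma^2\sum_{n<N}\phi^{2n},\qquad\phi=1-\mu\alpha.
\end{equation}
Grimmer and Shen \cite{gs} find the exact worst-case function value for additive noise, $\mu=0$, and any schedule of stepsizes at most $3/(2L)$. They also show that the SDP of \cite{rch} is exact in that case. Condat and Richt\'arik \cite{cr} treat the proximal method in the same setting. We borrow two ideas from these works: the Moreau envelope as a potential \cite{cr,gs}, and separable instances in which each noise vector opens a new coordinate \cite{gs}.

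\paragraph{State-dependent noise} The unified theory of \cite{ghr} gives linear rates under a model of the form \eqref{eq:noise}, without matching instances. For convex smooth components with a common minimizer, last-iterate rates are given in \cite{attia,sk}. These use the structure of the components, beyond the variance bound.

\subsection{Contribution}

We prove the following results.
\begin{itemize}
\item Theorem~\ref{thm:dist} extends \eqref{eq:rch} to the model \eqref{eq:noise}. The bound is tight for every $\alpha>0$ if $B_1,B_2\ge0$, and for $\alpha\le1/L$ in general.
\item Theorem~\ref{thm:val} gives the exact worst case of $\E f(x_N)-f_\star$ when $C_1=E_1=0$, for every $\mu\ge0$. Its range always contains the usual stepsizes $\alpha\le1/(A_1/2+L(1+B_1))$. It contains every $\alpha>0$ if $B_1\le1$ and $A_1\le2(L-\mu)(1+B_1)$. Kim's theorem and the constant-stepsize formula of \cite{gs} are special cases, and the proof uses neither.
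\item Proposition~\ref{prop:sdp} shows that the SDP of \cite{rch} is exact in all these cases.
\end{itemize}
Section~\ref{sec:app} specializes the results to classical noise models. Tightness always refers to the whole class \eqref{eq:noise} in unrestricted dimension. A particular estimator, such as SAGA, may perform better.

\subsection{Notation}
We write $\F_{\mu,L}$ for the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\e_0,\dots,\e_N$ for the canonical basis of $\R^{N+1}$. Sums over $n<N$ start at $0$, and $s_+=\max\{s,0\}$. Throughout,
\[
\ell=L-\mu,\qquad\phi=1-\mu\alpha,\qquad\gamma=\alpha(1+\phi).
\]
In proofs we take $x_\star=0$ and $f_\star=0$.

\section{Preliminaries: problem definition and SDP relaxation}

The following assumption is in force throughout.

\begin{assumption}\label{as}
We have $0\le\mu<L<\infty$, $E_1\ge0$, $\rho\le1$ and $B_1\ge-1$. For $i=1,2$, we have $A_i,C_i,D_i\ge0$ and $A_i+2LB_i\ge0$. If $E_1>0$, then $(A_2,B_2,C_2)\ne0$.
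\end{assumption}

Since $\|\nabla f\|^2\le2L(f-f_\star)$, the sign conditions make $v_1$ and $v_2$ nonnegative. The value $B_1=-1$ encodes a bound on $\E[\|g_k+\ve_k\|^2|\A_k]$, as in \cite{ghr}.

An \emph{instance} consists of a function $f\in\F_{\mu,L}$ in some finite dimension, a minimizer $x_\star$, deterministic $x_0$ and $\sigma_0^2\ge0$, and $\A_{k+1}$-measurable $\ve_k$ and $\sigma_{k+1}^2\ge0$ satisfying $\E[\ve_k|\A_k]=0$ and \eqref{eq:noise}. A bound is \emph{tight} if, for every $N$ and every value of the initial quantity appearing in it, some instance gives equality. Our extremal instances live in $\R^{N+1}$ and have
\begin{equation}\label{eq:signs}
x_0=R_0\e_0,\qquad-\alpha\ve_k=\zeta_{k+1}R_{k+1}\e_{k+1},
\end{equation}
with deterministic $R_k\ge0$ and independent uniform signs $\zeta_1,\dots,\zeta_N$. In particular, their noise is independent across iterations.

\paragraph{The relaxation of \cite{rch}} Its variables are the expected function values, the expected $\sigma_k^2$, and the expected Gram matrix of the vectors $x_k,g_k,\ve_k$, with $x_\star=0$. Every instance gives a feasible point, so the value of the SDP is at least the true worst case. Conversely, factor the Gram matrix of a feasible point and apply the interpolation theorem \cite[Theorem~4]{thg}. This gives a function $f\in\F_{\mu,L}$ minimized at $0$ and \emph{deterministic} sequences that satisfy \eqref{eq:SGD}, the inequalities \eqref{eq:noise} without expectations, and
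\begin{equation}\label{eq:orth}
\ve_k\perp\mathcal H_k:=\operatorname{span}\{x_i,g_i:i\le k\}.
\end{equation}
We call these data a \emph{relaxed run}.

\section{Exact analysis of SGD on $\F_{\mu,L}$}

\subsection{Distance to the minimizer}

For $\lambda\in[\mu,L]$ and $M\ge0$, define
\begin{gather*}
F(\lambda)=\frac\lambda2+\frac{(\lambda-\mu)(L-\lambda)}{2\ell},\qquad
c_i(\lambda)=A_iF(\lambda)+B_i\lambda^2+C_i,\\
q_M(\lambda)=(1-\alpha\lambda)^2+\alpha^2c_1(\lambda)+Mc_2(\lambda).
\end{gather*}
We have $F(\lambda)\ge\lambda^2/(2L)$, strictly on $(\mu,L)$, so $c_i\ge0$. If $E_1=0$, set $M=0$. Otherwise, let $M>0$ solve
\begin{equation}\label{eq:M}
\max_{\lambda\in[\mu,L]}q_M(\lambda)=1-\rho+\frac{\alpha^2E_1}M.
\end{equation}
The solution exists and is unique: the left side is continuous, nondecreasing and unbounded in $M$, while the right side decreases strictly from $+\infty$.

\begin{theorem}\label{thm:dist}
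Let $q=\max_{\lambda\in[\mu,L]}q_M(\lambda)$ and $\Phi_k=\|x_k-x_\star\|^2+M\sigma_k^2$. For every $\alpha>0$, every instance satisfies
\begin{equation}\label{eq:dist}
\E\Phi_N\le q^N\Phi_0+(\alpha^2D_1+MD_2)\sum_{n<N}q^n.
\end{equation}
The bound is tight if $B_1,B_2\ge0$, or if $\alpha\le1/L$, or if $q_M$ is maximal at an endpoint of $[\mu,L]$.
\end{theorem}

For additive noise, $q=\max\{(1-\alpha\mu)^2,(1-\alpha L)^2\}$, which recovers \eqref{eq:rch}.

\begin{proof}
Put $\bar A=\alpha^2A_1+MA_2\ge0$, and define $\bar B,\bar C,\bar D$ in the same way. We first show that, for every $x$ and $g=\nabla f(x)$,
\begin{equation}\label{eq:one}
\|x-\alpha g\|^2+\bar Af(x)+\bar B\|g\|^2+\bar C\|x\|^2\le q\|x\|^2.
\end{equation}
Let $x\ne0$ and $u=g-\mu x$. The function $f-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth, and its interpolation inequalities between $x$ and $0$ read
\[
\frac{\|u\|^2}{2\ell}\le f(x)-\frac\mu2\|x\|^2\le\langle u,x\rangle-\frac{\|u\|^2}{2\ell}.
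\]
Hence $(s_1,s_2)=(\langle u,x\rangle,\|u\|^2)/\|x\|^2$ satisfies $s_1^2\le s_2\le\ell s_1$. This region is the convex hull of the arc $\{(\nu,\nu^2):0\le\nu\le\ell\}$. On the left of \eqref{eq:one}, replace $f(x)$ by its upper bound and divide by $\|x\|^2$. The result is an affine function of $(s_1,s_2)$ that equals $q_M(\mu+\nu)$ on the arc. This proves \eqref{eq:one}. Since $\alpha^2E_1+M(1-\rho)=Mq$, it follows that $\E[\Phi_{k+1}|\A_k]\le q\Phi_k+\bar D$, which gives \eqref{eq:dist}.

For tightness, let $\lambda$ maximize $q_M$, taking an endpoint if possible. Put $\beta=1-\alpha\lambda$ and define $z_k=(r_k,\sigma_k^2)^\top$ by
\begin{equation}\label{eq:P}
z_{k+1}=P(\lambda)z_k+\mathbf d,\qquad
P(\lambda)=\begin{pmatrix}(1-\alpha\lambda)^2+\alpha^2c_1(\lambda)&\alpha^2E_1\\c_2(\lambda)&1-\rho\end{pmatrix},\qquad
\mathbf d=\begin{pmatrix}\alpha^2D_1\\D_2\end{pmatrix}.
\end{equation}
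If $E_1=0$, take $z_0=(\Phi_0,0)^\top$. Otherwise, $(\alpha^2E_1/M,c_2(\lambda))^\top$ is an eigenvector of $P(\lambda)$ for the eigenvalue $q$, by \eqref{eq:M}; let $z_0$ be its multiple with $r_0+M\sigma_0^2=\Phi_0$. In both cases $z_1\ge qz_0$ entrywise. Moreover $(1,M)P(\lambda)=q(1,M)$, so $r_N+M\sigma_N^2$ equals the right side of \eqref{eq:dist}.

Use \eqref{eq:signs} with $R_0^2=r_0$ and $R_{k+1}^2=\alpha^2(c_1(\lambda)r_k+D_1+E_1\sigma_k^2)$. With $\zeta_0=1$, the points
\[
y_k(\zeta)=\sum_{i\le k}\beta^{k-i}\zeta_iR_i\e_i
\]
have squared norm $r_k$. It suffices to find $f\in\F_{\mu,L}$, with minimum $f(0)=0$, such that
\begin{equation}\label{eq:target}
\nabla f(y)=\lambda y\quad\text{and}\quad f(y)=F(\lambda)\|y\|^2\qquad\text{at every }y=y_k(\zeta).
\end{equation}
Indeed, then $x_k=y_k(\zeta)$ and \eqref{eq:noise} holds with equality. If $\lambda$ is an endpoint, take $f=\frac\lambda2\|\cdot\|^2$.

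Suppose $\mu<\lambda<L$. Then $0=q_M'(\lambda)=-2\alpha\beta+\bar AF'(\lambda)+2\bar B\lambda$, where $F'(\lambda)=(L-\lambda)/\ell\in(0,1)$. Thus $\beta\ge0$ if $B_1,B_2\ge0$, and clearly $\beta\ge0$ if $\alpha\le1/L$. Also,
\[
q=q_M(\lambda)-\tfrac\lambda2q_M'(\lambda)=\beta+\bar A\big(F(\lambda)-\tfrac\lambda2F'(\lambda)\big)+\bar C\ge\beta.
\]
Hence $z_1\ge\beta z_0$. The identity $z_{k+1}-\beta z_k=P(\lambda)(z_k-\beta z_{k-1})+(1-\beta)\mathbf d$ then gives $r_{k+1}\ge\beta r_k$ for all $k$. Consequently, for all $j,k,\zeta,\zeta'$,
\begin{equation}\label{eq:cross}
\langle y_k(\zeta),y_j(\zeta')\rangle\le\beta^{|k-j|}r_{\min\{j,k\}}\le r_k.
\end{equation}
Let $\nu=\lambda-\mu$, let $\mathcal K$ be the convex hull of $0$ and all the points $\nu y_j(\zeta')$, and set
\[
f(x)=\frac\mu2\|x\|^2+\max_{u\in\mathcal K}\Big\{\langle u,x\rangle-\frac{\|u\|^2}{2\ell}\Big\}.
\]
Smoothed maxima of this kind are classical in deterministic lower bounds \cite{drori}. We have $f\in\F_{\mu,L}$, $f\ge f(0)=0$, and $\nabla f(x)-\mu x$ is the projection of $\ell x$ onto $\mathcal K$. For $y=y_k(\zeta)$, \eqref{eq:cross} gives $\langle\ell y-\nu y,u-\nu y\rangle\le0$ for all $u\in\mathcal K$. The projection of $\ell y$ is therefore $\nu y$, and \eqref{eq:target} follows.
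\end{proof}

\subsection{Function value}\label{sec:val}

We now take $C_1=E_1=0$ and drop the subscripts, so that
\begin{equation}\label{eq:ABD}
\E[\|\ve_k\|^2|\A_k]\le A(f(x_k)-f_\star)+B\|g_k\|^2+D.
\end{equation}
Put
\[
\psi=(1-\alpha L)^2+\alpha^2L\Big(\frac A2+LB\Big),\qquad
\bar\alpha=\frac2{A/2+(L+\mu)(1+B)},\qquad
H(m,T)=\frac{Lm(m-\mu T)}{m+\ell T}.
\]

\begin{theorem}\label{thm:val}
Suppose that one of the following holds, and define $K_n$ accordingly.
\begin{itemize}
\item[(a)] $\alpha<\bar\alpha$, $\alpha(A/2+\mu(1+B))\le1$ and $\alpha(\mu+LB)\le1$. Set $(m_0,T_0,K_0)=(1,0,L)$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
m_{n+1}&=m_n+\tfrac12\alpha^2AK_n,\\
T_{n+1}&=\phi^2T_n+\gamma m_n-\alpha^2BK_n,\\
K_{n+1}&=\max\{\psi K_n,\ H(m_{n+1},T_{n+1})\}.
\end{aligned}
\end{equation}
\item[(b)] $\alpha\ge\bar\alpha$ and $\alpha L(1+B)\ge1$. Set $K_n=L\psi^n$.
\end{itemize}
Then every instance satisfies
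\begin{equation}\label{eq:val}
\E f(x_N)-f_\star\le\frac{K_N}2\|x_0-x_\star\|^2+\frac{\alpha^2D}2\sum_{n<N}K_n,
\end{equation}
and this bound is tight.
\end{theorem}

The two cases cover every $\alpha$ with $\alpha L(1+B)\le1$ and $\alpha(A/2+\mu(1+B))\le1$, as one sees by adding these inequalities. They cover every $\alpha>0$ when $B\le1$ and $A\le2\ell(1+B)$, because then
\[
\max\{A/2+\mu(1+B),\ \mu+LB\}\le1/\bar\alpha\le L(1+B).
\]

Replacing $(f,\alpha,\mu,A,D)$ by $(f/L,\alpha L,\mu/L,A/L,D/L^2)$, we assume $L=1$ in the proof. For $t>0$ with $\mu t<1$, consider the Moreau envelope
\[
f_t(x)=\min_z\Big\{f(z)+\frac12\Big(\frac1t-\mu\Big)\|x-z\|^2\Big\},
\]
and let $f_0=f$. The function $f_t$ is convex, has minimum $f_t(0)=0$, and is $\kappa(t)$-smooth with
\[
\kappa(t)=\frac{1-\mu t}{1+\ell t}=1-\frac t{1+\ell t},
\]
since its conjugate is $(1+t/(1-\mu t))$-strongly convex. Our potential combines $f$ with one such envelope. The next lemma supplies the coefficients. It concerns only the scalar recursion \eqref{eq:rec} and is proved in Appendix~\ref{app}.

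\begin{lemma}\label{lem:rec}
In case (a) with $L=1$, we have $\phi\ge0$, and there are $w_n\in(0,m_n]$ and $t_n\ge0$, with $\mu t_n<1$, $w_0=1$ and $t_0=0$, that have the following properties.
\begin{itemize}
\item[(i)] $T_n=w_nt_n$ and $K_n=m_n-w_n+w_n\kappa(t_n)$.
\item[(ii)] With $p_n=\alpha+\phi t_n$,
\[
t_{n+1}\ge p_n,\qquad T_{n+1}\ge(m_n-w_n)\alpha+w_np_n,\qquad
\frac{w_{n+1}t_{n+1}^2}{1+\ell t_{n+1}}\ge(m_n-w_n)\alpha^2+\frac{w_np_n^2}{1+\ell t_n}.
\]
\item[(iii)] For each $n$, either $w_n=m_n$, or $K_i=\psi^i$ for all $i\le n$. If $\alpha(1+B)\le1$, then $w_n=m_n$ for all $n$.
\end{itemize}
\end{lemma}

The second lemma merges the contributions of $f$ and of its envelope after a gradient step.

\begin{lemma}\label{lem:merge}
Let $g\in\R^d$, and let $\chi:\R^d\to[0,\infty]$ be closed and convex with $\chi(0)=0$. For $p\ge0$ and $r>0$, set
\[
J(p,r)=\max_\delta\Big\{-p\langle g,\delta\rangle-\frac r2\|\delta\|^2-\chi(\delta)\Big\}.
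\]
Let $a_i,p_i\ge0$ and $r_i>0$ for $i=1,2$, and let $a,p,r>0$. If $p\ge\max_ip_i$, $ap\ge\sum_ia_ip_i$ and $ap^2/r\ge\sum_ia_ip_i^2/r_i$, then $\sum_ia_iJ(p_i,r_i)\le aJ(p,r)$.
\end{lemma}

\begin{proof}
Let $\delta_i$ attain $J(p_i,r_i)$, and test $J(p,r)$ with $\delta=\sum_ia_ip_i\delta_i/(ap)$. The linear terms on the two sides agree. The coefficients of the $\delta_i$ sum to at most one, so
\[
a\chi(\delta)\le\sum_ia_i\frac{p_i}p\chi(\delta_i)\le\sum_ia_i\chi(\delta_i).
\]
Finally, the Cauchy--Schwarz inequality gives
\[
ar\|\delta\|^2\le\frac r{ap^2}\Big(\sum_i\frac{a_ip_i^2}{r_i}\Big)\sum_ia_ir_i\|\delta_i\|^2\le\sum_ia_ir_i\|\delta_i\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:val}]
In case (b), the polynomial $q_0$ has degree at most two, and
\[
q_0(1)-q_0(\mu)=2\ell\alpha(\alpha/\bar\alpha-1)\ge0,\qquad q_0'(1)=2\alpha(\alpha(1+B)-1)\ge0.
\]
Whether it is convex or concave, its maximum on $[\mu,1]$ is thus $q_0(1)=\psi$. The claim follows from Theorem~\ref{thm:dist} and $f\le\frac12\|\cdot\|^2$, which is an equality on the extremal instance. We now assume (a).

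\medskip\noindent\emph{Upper bound.} Define
\[
V_n=(m_n-w_n)f+w_nf_{t_n}.
\]
Then $V_0=f$. By Lemma~\ref{lem:rec}(i), $V_n$ is $K_n$-smooth with minimum $V_n(0)=0$. We claim that, for every $x$ and $g=\nabla f(x)$,
\begin{equation}\label{eq:step}
V_n(x-\alpha g)+\frac{\alpha^2K_n}2\big(Af(x)+B\|g\|^2\big)\le V_{n+1}(x).
\end{equation}

The function $z\mapsto f(x+z)-f(x)-\langle g,z\rangle-\frac\mu2\|z\|^2$ is convex and $\ell$-smooth, and lies between $0$ and $\frac\ell2\|z\|^2$. Its conjugate is therefore $\|\cdot\|^2/(2\ell)+\chi$, with $\chi$ as in Lemma~\ref{lem:merge}. That is,
\[
f(x+z)=f(x)+\max_\delta\Big\{\langle g+\delta,z\rangle+\frac\mu2\|z\|^2-\frac{\|\delta\|^2}{2\ell}-\chi(\delta)\Big\}.
\]
Insert this in the definition of $f_t$. The resulting saddle function is strongly convex and strongly concave, so we may exchange minimum and maximum to get
\[
f_t(x+z)=f(x)+\max_\delta\Big\{\langle g+\delta,z\rangle+\frac\mu2\|z\|^2-\frac t2\|g+\delta+\mu z\|^2-\frac{\|\delta\|^2}{2\ell}-\chi(\delta)\Big\}.
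\]
This also holds for $t=0$. Taking $z=-\alpha g$ and $z=0$ gives
\begin{align*}
f_t(x-\alpha g)&=f(x)-\tfrac12(\gamma+\phi^2t)\|g\|^2+J(\alpha+\phi t,\,t+1/\ell),\\
f_t(x)&=f(x)-\tfrac12t\|g\|^2+J(t,\,t+1/\ell).
\end{align*}
By \eqref{eq:rec}, both sides of \eqref{eq:step} equal $m_{n+1}f(x)-\frac12T_{n+1}\|g\|^2$ plus terms in $J$. It remains to check that
\[
(m_n-w_n)J(\alpha,1/\ell)+w_nJ(p_n,t_n+1/\ell)\le w_{n+1}J(t_{n+1},t_{n+1}+1/\ell).
\]
This is Lemma~\ref{lem:merge}, whose three hypotheses are given by Lemma~\ref{lem:rec}(ii) and $p_n\ge\alpha$.

Smoothness of $V_n$, unbiasedness, \eqref{eq:ABD} and \eqref{eq:step} now yield
\[
\E[V_n(x_{k+1})|\A_k]\le V_n(x_k-\alpha g_k)+\frac{\alpha^2K_n}2\E[\|\ve_k\|^2|\A_k]\le V_{n+1}(x_k)+\frac{\alpha^2DK_n}2.
\]
Chain these inequalities with $n=N-1-k$ and use $V_N(x_0)\le\frac12K_N\|x_0\|^2$ to obtain \eqref{eq:val}.

\medskip\noindent\emph{Tightness.} For $n\ge0$ and $R\ge0$, we first find an even function $\varphi=\varphi_{n,R}\in\F_{\mu,1}$ on $\R$, with $\varphi(0)=0$, whose noiseless iterates $y_0=R,y_1,\dots,y_n$ satisfy
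\begin{equation}\label{eq:block}
\varphi(y_n)+\sum_{i<n}\frac{\alpha^2K_{n-1-i}}2\big(A\varphi(y_i)+B\varphi'(y_i)^2\big)=\frac{K_n}2R^2.
\end{equation}
It is enough to exhibit $W_0,\dots,W_n$ such that $W_0=\frac12K_nR^2$, $W_n=\varphi(y_n)$, and $W_i-W_{i+1}$ is the $i$th term of the sum. If $K_i=\psi^i$ for all $i\le n$, take $\varphi(y)=y^2/2$ and $W_i=\frac12K_{n-i}y_i^2$.

Otherwise $w_n=m_n$ by Lemma~\ref{lem:rec}(iii), and we take a Huber-type function as in \cite{dt,thg}:
\[
\varphi(y)=\tfrac12y^2-\tfrac\ell2(|y|-b)_+^2,\qquad b=\kappa(t_n)R,\qquad
W_i=m_{n-i}\varphi(y_i)-\tfrac12T_{n-i}\varphi'(y_i)^2.
\]
Here $\varphi'(R)=R/(1+\ell t_n)$ and $R-b=t_n\varphi'(R)$, which gives $W_0=\frac12m_n\kappa(t_n)R^2=\frac12K_nR^2$. Suppose that $i<n$ and $y_i-b\ge t_{n-i}\varphi'(y_i)\ge0$. By Lemma~\ref{lem:rec}(ii),
\[
y_{i+1}-b\ge(t_{n-i}-\alpha)\varphi'(y_i)\ge t_{n-i-1}\phi\,\varphi'(y_i)\ge0.
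\]
The step stays in $[b,\infty)$, where $\varphi$ has curvature $\mu$. Hence $\varphi'(y_{i+1})=\phi\,\varphi'(y_i)$ and $\varphi(y_{i+1})=\varphi(y_i)-\frac\gamma2\varphi'(y_i)^2$. By induction this holds for all $i<n$, and \eqref{eq:rec} gives the required differences $W_i-W_{i+1}$.

Now use \eqref{eq:signs} with the prescribed initial distance $R_0$, and set
\[
f(x)=\sum_{j=0}^N\varphi_{N-j,R_j}(\langle\e_j,x\rangle),\qquad
R_{k+1}^2=\alpha^2\big(Af(x_k)+B\|g_k\|^2+D\big).
\]
This defines the $R_j$ successively. Indeed, coordinate $j$ is zero before time $j$, equals $\pm R_j$ at time $j$, and then follows the noiseless method. Since each summand of $f$ is even, $f(x_k)$ and $\|g_k\|$ depend only on $R_0,\dots,R_k$, and not on the signs. Thus \eqref{eq:ABD} holds with equality. Summing \eqref{eq:block} over the coordinates gives
\[
f(x_N)+\sum_{k<N}\frac{K_{N-1-k}}2\big(R_{k+1}^2-\alpha^2D\big)=\sum_{j=0}^N\frac{K_{N-j}}2R_j^2.
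\]
The terms in $R_1,\dots,R_N$ cancel, which leaves equality in \eqref{eq:val} for every realization.
\end{proof}

\subsection{Tightness of the SDP relaxation}

\begin{proposition}\label{prop:sdp}
Under the hypotheses of their respective theorems, \eqref{eq:dist} and \eqref{eq:val} hold for relaxed runs. Hence, wherever these theorems assert tightness, the SDP of \cite{rch} with the same performance measure and initial condition returns the exact worst case.
\end{proposition}

\begin{proof}
By \eqref{eq:orth}, $\|x_{k+1}\|^2=\|x_k-\alpha g_k\|^2+\alpha^2\|\ve_k\|^2$, so \eqref{eq:dist} follows from \eqref{eq:one}. This also settles case (b) of Theorem~\ref{thm:val}.

In case (a), $\ve_k$ need not be orthogonal to $\nabla V_n(x_k-\alpha g_k)$, so we change the interpolating function at each step. Let $L=1$. Since $f-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth, there is a closed convex function $\Lambda$ such that
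\[
f(x)=\frac\mu2\|x\|^2+\min_z\Big\{\Lambda(z)+\frac\ell2\|x-z\|^2\Big\},
\]
with the minimum attained at $z=x-(\nabla f(x)-\mu x)/\ell$. Define $f^k\in\F_{\mu,1}$ by restricting $z$ to $\mathcal H_k$. Then $f\le f^{k+1}\le f^k$, and $f^k=f$ at $0$ and at $x_k$. Hence $f^k$ has minimum $f^k(0)=0$, and $\nabla f^k(x_k)=g_k$.

For $x\in\mathcal H_k$ and $\ve\perp\mathcal H_k$, we have $f^k(x+\ve)=f^k(x)+\frac12\|\ve\|^2$, and so $f^k_t(x+\ve)=f^k_t(x)+\frac12\kappa(t)\|\ve\|^2$. Let $V_n^k$ be the potential built from $f^k$. The potential is monotone in the underlying function, so \eqref{eq:step}, applied to $f^k$, gives
\[
V_n^{k+1}(x_{k+1})\le V_n^k(x_{k+1})=V_n^k(x_k-\alpha g_k)+\frac{\alpha^2K_n}2\|\ve_k\|^2\le V_{n+1}^k(x_k)+\frac{\alpha^2DK_n}2.
\]
These inequalities chain as before, and $V_0^N(x_N)=f(x_N)$.
\end{proof}

\section{Applications: classical noise models}\label{sec:app}

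\paragraph{Additive bounded noise} The function-value counterpart of \eqref{eq:rch} has a closed form.

\begin{corollary}
Let $A=B=0$ and $D=\sigma^2$. If $\alpha<2/(L+\mu)$, the tight bound \eqref{eq:val} holds with
\[
K_n=L\max\Big\{\frac1{1+Ls_n},\ (1-\alpha L)^{2n}\Big\},\qquad s_n=\frac{\phi^{-2n}-1}\mu,
\]
where $s_n=2n\alpha$ if $\mu=0$. For all larger $\alpha$, it holds with $K_n=L(1-\alpha L)^{2n}$.
\end{corollary}

\begin{proof}
In case (a), $m_n=1$ and $T_n=\gamma\sum_{i<n}\phi^{2i}$, so $H(m_n,T_n)=L/(1+Ls_n)$. By \eqref{eq:rec}, $K_n$ is at least both $H(m_n,T_n)$ and $L\psi^n$. By Lemma~\ref{lem:rec}(iii), it equals one of them. The remaining stepsizes fall under case (b).
\end{proof}

For $\sigma=0$ this is the rate of \cite{kim}. For $\mu=0$ and $\alpha\le3/(2L)$ it is the formula of \cite{gs}.

\paragraph{Expected smoothness} Let $\mu>0$ and $\E[\|g_k+\ve_k\|^2|\A_k]\le A(f(x_k)-f_\star)+D$ with $A\ge2L$, that is, $B=-1$. Maximizing $q_0(\lambda)=1-2\alpha\lambda+\alpha^2AF(\lambda)$ gives
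\[
q=1-\frac{2\mu}A+\frac{(\alpha A-2)^2}{2A}\times
\begin{cases}\mu&\text{if }\alpha\le2/A,\\L&\text{if }\alpha\ge2/A.\end{cases}
\]
For $\alpha<2/A$, this is strictly smaller than the factor $1-\mu\alpha$ of \cite[Theorem~4.1]{ghr}, which is also the one used in \cite{rch}.

Suppose $A\ge4L$, as in the usual bound for convex finite sums, and let $D=0$. Then the worst-case mean squared distance tends to zero if and only if
\[
\alpha<\frac2A\Big(1+\sqrt{\frac\mu L}\Big).
\]
Indeed, this condition is equivalent to $q<1$, Theorem~\ref{thm:dist} is tight for $\alpha\le1/L$, and $q_0(L)>1$ for larger $\alpha$. On quadratics, $\langle g_k,x_k-x_\star\rangle=2(f(x_k)-f_\star)$, and the method contracts for all $\alpha<4/A$. Quadratics therefore overestimate the threshold by a factor that approaches two as $\mu/L\to0$.

\paragraph{Weak growth on convex functions} When $\mu=0$, the term $A(f-f_\star)$ changes the exponent of the rate.

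\begin{corollary}
Let $\mu=0$, $0<\alpha A\le2$ and $\alpha L(1+B)<1$. As $N\to\infty$ with the other parameters fixed, the coefficients of the tight bound \eqref{eq:val} satisfy
\[
K_N=\Theta(N^{\xi-1}),\qquad\sum_{n<N}K_n=\Theta(N^\xi),\qquad\text{where }\xi=\frac{\alpha A}{4-\alpha A}.
\]
\end{corollary}

\begin{proof}
Take $L=1$, $a=A/2$ and $\tau_n=1+t_n$. Lemma~\ref{lem:rec} gives $T_n=m_nt_n$, $K_n=m_n/\tau_n$ and $\tau_n\ge1+n\alpha$. The recursion becomes
\[
\frac{m_{n+1}}{m_n}=1+\frac{\alpha^2a}{\tau_n},\qquad
\tau_{n+1}=\frac{\tau_n+2\alpha+\alpha^2(a-B)/\tau_n}{1+\alpha^2a/\tau_n}=\tau_n+\alpha(2-\alpha a)+O(1/\tau_n).
\]
Thus $\tau_n=\alpha(2-\alpha a)n+O(\log n)$, and then $\log m_n=\xi\log n+O(1)$.
\end{proof}

Averages of convex $L$-smooth functions with a common minimizer satisfy \eqref{eq:ABD} with $(A,B,D)=(2L,-1,0)$. For them, the last iterate converges at rate $O(N^{-1}\log^3N)$ for every $\alpha<2/L$ \cite[Theorem~1]{sk}. For $\alpha\le1/L$, any analysis that retains only the variance bound must therefore lose a power of $N$. At $\alpha=1/L$ we have $\xi=1$, and the worst case over the noise class does not even tend to zero.

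\paragraph{Variance reduction} Let $E_1>0$ and $D_1=D_2=0$, as for SAGA. The matrices in \eqref{eq:P} satisfy $(1,M)P(\lambda)\le q(1,M)$, with equality at a maximizer of $q_M$. So $q$ is the largest spectral radius of $P(\lambda)$ over $\lambda\in[\mu,L]$. For $\alpha\le1/L$, the extremal instance has $\|x_N-x_\star\|^2=q^N\|x_0-x_\star\|^2$, with $\|x_0-x_\star\|>0$ and $\sigma_0^2$ independent of $N$. Hence no choice of Lyapunov function can derive a linear rate better than $q$ from \eqref{eq:noise} alone.

\section{Conclusion}

We have computed the exact worst case of constant-stepsize SGD under state-dependent noise, in squared distance and in function value. On the stated ranges, one function and independent two-point noise attain the value of the SDP of \cite{rch}, so that relaxation loses nothing there.

\paragraph{Extensions} We do not know the exact function-value rate when $C_1>0$ or $E_1>0$, or for stepsizes outside cases (a) and (b). The exact distance rate also remains open when some $B_i$ is negative, $\alpha>1/L$, and $q_M$ is not maximal at an endpoint. Finally, our instances have dimension $N+1$, and the worst case in a fixed dimension may be smaller.

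\begin{thebibliography}{99}\small
\bibitem{attia} A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
\bibitem{cr} L. Condat, P. Richt\'arik. Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428, 2026.
\bibitem{cortild} D. Cortild, L. Ketels, J. Peypouquet, G. Garrigos. Bias-optimal bounds for stochastic gradient descent. arXiv:2505.17965, 2025.
\bibitem{saga} A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.
\bibitem{drori} Y. Drori. The exact information-based complexity of smooth convex minimization. J. Complexity 39, 1--16, 2017.
\bibitem{dt} Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program. 145, 451--482, 2014.
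\bibitem{ghr} E. Gorbunov, F. Hanzely, P. Richt\'arik. A unified theory of SGD: variance reduction, sampling, quantization and coordinate descent. AISTATS, 2020.
\bibitem{gower} R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, P. Richt\'arik. SGD: general analysis and improved rates. ICML, 2019.
\bibitem{gs} B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
\bibitem{hu} H. Hu, Y. Ouyang. Stochastic interpolation via a polynomial-size semidefinite program. arXiv:2612.00831, 2026.
\bibitem{kim} J. Kim. A proof of the exact convergence rate of gradient descent. arXiv:2412.04427, 2024.
\bibitem{rotaru} T. Rotaru, F. Glineur, P. Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. arXiv:2406.17506, 2024.
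\bibitem{rch} A. Rubbens, S. Colla, J. M. Hendrickx. Computer-aided analyses of stochastic first-order methods, via interpolation conditions for stochastic optimization. arXiv:2507.05466, 2025 (revised version).
\bibitem{sk} M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
\bibitem{schmidt} M. Schmidt, N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.
\bibitem{tb} A. Taylor, F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. COLT, 2019.
\bibitem{thg} A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307--345, 2017.
\bibitem{vaswani} S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
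\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:rec}}\label{app}

Put $a=A/2$, $h=\alpha(1+B)$, $\eta=\alpha(2-h)$ and $\Delta=\alpha(h-1)$. With $L=1$, the hypotheses of case (a) are
\begin{equation}\label{eq:hyp}
\alpha a+\mu h<2-h,\qquad\alpha a+\mu h\le1,\qquad\alpha B\le\phi.
\end{equation}
Assumption~\ref{as} gives $\psi\ge0$ and $a+\mu B\ge0$. The latter says $\alpha\mu\le\alpha a+\mu h$, so $\phi\ge0$ and $\alpha\mu<2-h$.

Call $(m,T,K)$ a \emph{state} if $T=wt$ and $K=m-w+w\kappa(t)$ for some $w\in(0,m]$ and $t\ge0$ with $\mu t<1$. Call it \emph{pure} if $w=m$. The initial triple is a pure state with $t=0$. Every state is pure or is the sum of two pure states, with parameters $0$ and $t$. Primes denote the successor under \eqref{eq:rec}, and $p=\alpha+\phi t$.

\paragraph{Step 1: the successor is a state} Introduce the linear coordinates
\[
U=m-K,\qquad Y=(T-U)/\ell,\qquad Z=U-\mu Y.
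\]
For a state, $K>0$, and $U=wt/(1+\ell t)$, $Y=tU$ and $Z=(1-\mu t)U$ are nonnegative. Let $\hat U,\hat Y,\hat Z$ be the coordinates of $(m',T',\psi K)$. Substituting \eqref{eq:rec} and using $\phi^2=1-\mu\gamma$ gives
\begin{equation}\label{eq:hat}
\hat U=U+\eta K,\qquad\hat Y=\phi^2Y+\gamma U+\alpha^2K,\qquad\hat Z=\phi^2Z+(\eta-\mu\alpha^2)K.
\end{equation}
All three are positive. So are $T'=\hat U+\ell\hat Y$ and $m'-\mu T'=\psi K+\ell\hat Z$. Set $\hat t=\hat Y/\hat U$ and $\bar t=T'/m'$. Then $\mu\hat t<1$, $\mu\bar t<1$, and
\[
\psi K=m'-\frac{T'}{1+\ell\hat t},\qquad H(m',T')=m'-\frac{T'}{1+\ell\bar t}.
\]
The successor is therefore a state, with $t'=\max\{\hat t,\bar t\}$ and $w'=T'/t'\le m'$. It is pure exactly when $\bar t\ge\hat t$, or equivalently $H(m',T')\ge\psi K$. This proves (i).

Since $m-\mu T=K+\ell Z\ge K$, we also have
\[
T'-\alpha m-\phi T=\alpha\big(\phi(m-\mu T)-\alpha BK\big)\ge\alpha K(\phi-\alpha B)\ge0.
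\]
This is the second inequality in (ii).

\paragraph{Step 2: pure states} The recursion is positively homogeneous, so we may scale a pure state to have $m=1+\ell t$. With $\theta=1-\mu t$, we then have $(K,U,Y)=(\theta,t,t^2)$ and $p=t+\alpha\theta$, and \eqref{eq:hat} becomes
\begin{equation}\label{eq:pure}
\hat U=p-\Delta\theta,\qquad\hat Y=p^2.
\end{equation}
By linearity, a general state has $\hat Y=(m-w)\alpha^2+wp^2/(1+\ell t)$. The third inequality in (ii) follows from $T't'/(1+\ell t')\ge T'\hat t/(1+\ell\hat t)=\hat Y$.

For the scaled pure state, $m'-\ell\hat U=1-\Gamma\theta$, where $\Gamma=\ell\eta-\alpha^2a$. Its successor is pure if and only if $T'\hat U\ge m'p^2$, that is, $(p-\Delta\theta)^2\ge p^2(1-\Gamma\theta)$. Put $y=\theta/p\in(0,1/\alpha]$, which is nonincreasing in $t$. Since $1/p=\mu+\phi y$, the condition is equivalent to
\begin{equation}\label{eq:crit}
\Gamma\ge\omega(y):=\Delta(2-\Delta y)(\mu+\phi y).
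\end{equation}
It remains to prove $t'\ge p$ and (iii).

\paragraph{Step 3: the case $h\le1$} Here $\Delta\le0$, so $\omega(y)\le2\mu\Delta$. By \eqref{eq:hyp}, $\Gamma-2\mu\Delta=\alpha(2-h-\mu h-\alpha a)>0$. Thus \eqref{eq:crit} always holds and all states of the sequence are pure, which proves (iii). Using \eqref{eq:pure} and $\alpha a\le1-\mu h$,
\[
T'-pm'=\alpha\theta\big(1-h+p(\ell-\alpha a)\big)\ge\alpha\theta(1-h)(1-\mu p)\ge0,
\]
because $1-\mu p=\phi\theta$. Hence $t'\ge p$.

\paragraph{Step 4: the case $h>1$} We show by induction that $\hat t\ge p$ along the sequence. For a pure state, this follows from \eqref{eq:pure} and $\Delta>0$. Suppose that it holds for a state whose successor is not pure, so that $(K',U',Y',Z')=(\psi K,\hat U,\hat Y,\hat Z)$. Define
\[
G=U\hat Y-(\alpha U+\phi Y)\hat U=U\hat U(\hat t-p)\ge0,
\]
and let $G'$ be the same quantity for the successor. We have $\mu G=\phi Z\hat U-U\hat Z$, and \eqref{eq:hat} gives
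\[
\hat U'=(1+\psi)U'-\psi U,\qquad\hat Z'=(\phi^2+\psi)Z'-\phi^2\psi Z.
\]
Substitution yields $\mu G'=\phi\psi\mu G+(1-\phi)(\phi-\psi)U'Z'$, that is,
\[
G'=\phi\psi G+\alpha(\phi-\psi)U'Z'.
\]
This is a polynomial identity in the parameters and in $(K,U,Y)$, so it holds for $\mu=0$ as well. By \eqref{eq:hyp}, $\phi-\psi=\alpha(2-h-\alpha a-\mu)\ge\alpha\mu(h-1)\ge0$. Thus $G'\ge0$, and $U'>0$ gives $\hat t'\ge p'$. We conclude that $t_{n+1}\ge p_n\ge t_n$ for all $n$.

For (iii), the inequality $\alpha\mu<2-h$ also reads $\phi>h-1$. Hence, on $(0,1/\alpha]$,
\[
\omega'(y)/\Delta=2\phi(1-\Delta y)-\mu\Delta\ge2\phi(2-h)-\alpha\mu(h-1)\ge0.
\]
So if \eqref{eq:crit} holds at a parameter $t$, it holds at every larger one.

Suppose that state $n+1$ is pure, that is, $H(m_{n+1},T_{n+1})\ge\psi K_n$. The function $H(m,T)=m-T+\ell T^2/(m+\ell T)$ is convex and positively homogeneous on $\{m>0,\,T\ge0\}$, hence subadditive. The triple $(m',T',\psi K)$ is linear in the state. Therefore one of the pure summands of state $n$ has a pure successor, so \eqref{eq:crit} holds at $0$ or at $t_n$. It then holds at $t_{n+1}$, and state $n+2$ is pure.

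Consequently, if state $n$ is not pure, none of the states $1,\dots,n$ is pure, and $K_i=\psi^i$ for all $i\le n$. \qed

\end{document}
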